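# Uniminimality, dimension, and consistency of M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dudley proved convergence of M-estimators from uniminimality of the criterion functions together with a local Glivenko-Cantelli condition. Suppose the loss is continuous in a parameter ranging over $\mathbb R^d$ and locally bounded in $L^1$, and that the population criterion and every sample criterion are uniminimal. Then the Glivenko-Cantelli condition can be omitted if $d\le 2$, and an example shows that it cannot if $d\ge 3$. If the strict sublevel sets for all weighted samples are $k$-connected, it can be omitted exactly when $d\le 2k+2$. For a continuous, integrable loss on a compact subset of any $\mathbb R^d$, uniqueness of the minimizer, for the population and for all weighted samples, already implies consistency.

## 1. Introduction

Let $(X,\mathcal B,P)$ be a probability space and $\Theta$ a locally compact subset of $\mathbb R^d$. Throughout, $h:X\times\Theta\to\mathbb R$ will be measurable in $x$ and **continuous** in $\theta$. Put $Qh(\theta):=\int h(x,\theta)\,dQ(x)$ and $h^-:=\max(-h,0)$. A *weighted sample* is a finite convex combination $Q$ of point masses on $X$. If the weights are rational, $Q$ is called a *sample*. The empirical measure of i.i.d. observations $X_1,\dots,X_n$ with law $P$ is written $P_n$.

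Call $\theta_0$ a *strong M-limit* if for each neighborhood $V$ of $\theta_0$ there is an $\varepsilon>0$ such that almost surely, for all large $n$,

$$(1)\qquad P_nh(\theta)\ge P_nh(\theta_0)+\varepsilon\quad\text{for all }\theta\notin V.$$

Then almost surely minimizers of $P_nh$ eventually exist, and they converge to $\theta_0$. A strong M-limit is also a definite M-limit in the sense of Dudley [7].

In [7], a lower semicontinuous function $f$ is called *uniminimal* if it has just one relative minimum and all sets $\{f\le s\}$ are connected. Theorem 2 of that paper says that on a connected parameter space, $\theta_0$ is the definite M-limit provided that

(i) $Ph$ is uniminimal, with its minimum at $\theta_0$;

(ii) $P_nh$ is uniminimal with probability tending to 1;

(iii) the functions $h(\cdot,\theta)$, for $\theta$ in a neighborhood $U$ of $\theta_0$, form a Glivenko-Cantelli class for $P$.

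The question to be settled here is when (iii) can be replaced by the moment condition

$$(2)\qquad h(\cdot,\theta)\in\mathcal L^1(P)\ \text{ for each }\theta\in U,\qquad \sup_{\theta\in U}Ph^-(\theta)<\infty .$$

The supremum in (2) is outside the integral. By contrast, (iii) forces $\sup_{\theta\in U}|h(\cdot,\theta)-Ph(\theta)|$ to be integrable, by the Borel-Cantelli lemma. In particular (i) and (iii) imply (2).

If $\Theta$ is an interval the replacement is possible, since one needs the law of large numbers only at $\theta_0$ and $\theta_0\pm\delta$. This argument is classical [12, Section 6.3]. In higher dimensions a sphere is an infinite set, and $P_nh$ might have a narrow valley crossing it. Convexity in $\theta$ rules that out, as shown by Haberman [9] and Niemiro [14]. Brunel [4, 5] has treated geodesic convexity on Riemannian manifolds and convex problems with constraints. The conditions below, like uniminimality, are purely topological.

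**Definition.** A nonempty space is *$k$-connected* if every continuous map of a sphere $S^j$ into it, $0\le j\le k$, is homotopic to a constant. For $k=0$ this means path connected. The function $h$ will be called *$k$-connected* if for every weighted sample $Q$ and real $s$, the set $\{Qh<s\}$ is empty or $k$-connected.

**Proposition 1.** (a) *If each $h(x,\cdot)$ is bounded below, it suffices to check the definition for samples.*

(b) *If $\Theta$ is locally path connected and $Qh$ is uniminimal for every sample $Q$, then $h$ is 0-connected.*

(c) *Let $\Theta$ be open. Suppose that for every sample $Q$, the function $Qh$ is $C^1$ and has only one critical point, and all sets $\{Qh\le s\}$ are compact. Then $h$ is $k$-connected for every $k$.*

*Proof.* (a) We can assume $h\ge0$. For $Q=\sum q_i\delta_{x_i}$, take rationals $q_{il}\downarrow q_i$. The open sets $\{\sum_i q_{il}h(x_i,\cdot)<s\}$ are strict sublevel sets for samples, and they increase to $\{Qh<s\}$. The image of a sphere lies in one of them.

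(b) A uniminimal function attains its infimum [7, Proposition 1], so (a) applies. For a sample $Q$, the set $\{Qh<s\}$ is open and is an increasing union of connected sets. So it is path connected.

(c) Again (a) applies. For a sample $Q$ let $u:=Qh$ and $s>\min u$. Take a ball $B\subset\{u<s\}$ around the minimizer, and $s'\in(\min u,s)$ with $\{u\le s'\}\subset B$. On the compact set $\{s'\le u\le s\}$ the gradient doesn't vanish, so some smooth, compactly supported vector field $v$ has $v\cdot\nabla u\le-1$ there. Its flow maps $\{u<s\}$ into itself, and into $B$ at time $s-s'$. $\square$

The next two theorems give the exact range of dimensions.

**Theorem 2.** *Let $k\ge0$, let $h$ be $k$-connected, and let $d\le 2k+2$. Suppose (2) holds for a neighborhood $U$ of $\theta_0$, and $Ph(\theta)>Ph(\theta_0)$ for all other $\theta\in U$. Then $\theta_0$ is a strong M-limit.*

**Theorem 3.** *Let $k\ge0$, $d\ge 2k+3$, and $\Theta=\mathbb R^d$. There are a law $P$ on the positive integers and a $k$-connected $h$ such that:*

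(a) *$Qh$ is uniminimal for every sample $Q$;*

(b) *$Ph$ is finite, continuous and uniminimal, with its minimum at 0, and (2) holds with $U=\mathbb R^d$;*

(c) *the minimizer of $P_nh$ converges almost surely to a point other than 0.*

Take $k=0$ and use Proposition 1(b). It follows that when every sample criterion on $\mathbb R^d$ is uniminimal, (2) can replace (iii) if and only if $d\le2$. The reason will be that the complete graph on five vertices is not planar, whereas all finite graphs embed in $\mathbb R^3$. If only (ii) is assumed, the replacement fails already for $d=2$ (Proposition 5).

The proof of Theorem 2 also gives the following, which has no hypothesis on connectedness or on the size of $d$.

**Theorem 4.** *Let $\Theta\subset\mathbb R^d$ be compact, and suppose $Qh$ has a unique absolute minimizer for every weighted sample $Q$. If each $h(\cdot,\theta)$ is $P$-integrable and $Ph$ has a unique minimizer $\theta_0$, then $\theta_0$ is a strong M-limit.*

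Irrational weights are needed here, as one sees by restricting the example for Theorem 3 to the compact set $D$ used in its construction.

Theorems 2 and 4 rest on an inequality not involving $P$ (Theorem 9). It shows that the integrable lower envelope which Wald [16] assumed exists automatically. I have not found these results in the literature.

## 2. Two examples

Both examples use spikes of growing depth, a device familiar from the inconsistent maximum likelihood estimates of Bahadur [2] and Ferguson [8]. The task is to remove the extra relative minima that spikes produce.

For $x\in X:=\{1,2,\dots\}$ let
$$p_x:=P(\{x\}):=\frac1{x(x+1)},\qquad c_x:=\frac{x^{3/2}}2,\qquad t_x:=1-e^{-x}.$$
Then $p_xc_x\le1/4$ and $p_xc_x\to0$. Let $s_0:=1/2$ and $s_x:=(t_x+t_{x+1})/2$. Let $\phi_x$ be the function on $[0,1]$ which is 1 at $t_x$, is 0 outside $(s_{x-1},s_x)$, and is linear on $[s_{x-1},t_x]$ and on $[t_x,s_x]$.

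Put $Y_n:=\max_{i\le n}X_i$. Since $\Pr(X_1\ge x)=1/x$, the Borel-Cantelli lemma gives that almost surely

$$(3)\qquad n^{3/4}\le Y_n\le n^3\ \text{ for large }n,\qquad\text{and so}\qquad c_{Y_n}/n\to\infty .$$

*Proof of Theorem 3.* Let $\rho(x,t):=t-c_x\phi_x(t)$ for $0\le t\le1$. The parameter $t$ will be replaced by a law on $[0,1]$ with a few atoms.

Let $r:=k+2$, and let $\Xi$ be the set of laws on $[0,1]$ supported by at most $r$ points. It is weakly compact. Define
$$\Phi(\xi):=\Big(\int t\,d\xi,\ \dots,\ \int t^{2r-1}d\xi,\ 0,\dots,0\Big)\in\mathbb R^d,$$
which is possible since $2r-1=2k+3\le d$. A signed measure on at most $2r$ points which annihilates all polynomials of degree less than $2r$ is zero, so $\Phi$ is one-to-one on $\Xi$. By Gaussian quadrature, $D:=\Phi(\Xi)$ is also the image of the set of all laws on $[0,1]$. So $D$ is a compact convex set, which will be identified with $\Xi$ by the homeomorphism $\Phi$.

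Let $R\theta$ be the point of $D$ nearest to $\theta$, let $\xi_\theta\in\Xi$ be the corresponding law, and set

$$(4)\qquad h(x,\theta):=\int\rho(x,t)\,d\xi_\theta(t)+|\theta-R\theta| .$$

If $Q$ is a weighted sample or $Q=P$, then $u:=Q\rho$ is continuous on $[0,1]$, and $Qh(\theta)=\int u\,d\xi_\theta+|\theta-R\theta|$.

*Claim 1:* $h$ is $k$-connected. Let $S^j$, $j\le k$, be mapped continuously into $\{Qh<s\}$. The map will be deformed within this set in three steps.

First move each $\theta$ along a segment to $R\theta$. By compactness there is an $s'<s$ such that the resulting laws $\xi$ all have $\int u\,d\xi<s'$.

Next move each $\xi$, by mixing, to the law whose density with respect to $\xi$ is proportional to $(s'-u)^+$. This is continuous in $\xi$, creates no atoms, and keeps the integral of $u$ below $s'$. The laws are now supported in the compact set $\{u\le s'\}$, which is covered by finitely many component intervals of $\{u<s\}$.

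Finally shrink each of these intervals linearly to one of its points, carrying the atoms along. The map then takes values in the set of laws having at most $k+2$ atoms, all in a fixed finite subset of $\{u<s\}$. This set is the $(k+1)$-skeleton of a simplex, which is $k$-connected. Claim 1 follows.

*Claim 2:* If $Q$ is a sample or $Q=P$, then $u$ has different values at different relative minima. The numbers $q_x:=Q(\{x\})$ are rational, so each $q_xc_x$ is algebraic. The slope of $u$ is positive on $[0,s_0]$ and on each $[t_x,s_x]$. On $[s_{x-1},t_x]$ it is $1-q_xc_x/(t_x-s_{x-1})$, which is nonzero since $e$ is transcendental. Also $u(t)\le t<u(1)$ for $t<1$. So relative minima can occur only at 0 and at the points $t_x$. The values there are 0 and $1-e^{-x}-q_xc_x$. These are all distinct, again by transcendence, proving Claim 2.

In particular, for such $Q$, $u$ has a unique minimizer $t^*$. From any $\theta$ there is a path to $\delta_{t^*}$ along which $Qh$ doesn't increase: go to $R\theta$, transfer all the mass gradually to an atom where $u$ is least, and then transfer it gradually to $t^*$. The last step uses $r\ge2$. Thus the sets $\{Qh\le s\}$ are connected.

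A relative minimum of $Qh$ must lie in $D$, say at $\xi$. By moving one atom slightly, we see that each atom of $\xi$ is a relative minimum of $u$. By shifting mass between atoms, we see that $u$ has the same value at all of them. So $\xi$ is a point mass by Claim 2. Shifting a little mass to $t^*$ shows that $\xi=\delta_{t^*}$. Hence $Qh$ is uniminimal, proving (a).

For $Q=P$ we have $u(t)=t$ on $[0,1/2]$ and $u\ge1/4$ on $[1/2,1]$, so $t^*=0$, and $\Phi(\delta_0)=0$. Also $Ph^-\le\sup_xp_xc_x\le1/4$. This gives (b).

For each fixed $x$ we have $P_n\rho\ge-c_x$ on $[0,s_x]$. On the other hand $P_n\rho(t_{Y_n})\le1-c_{Y_n}/n\to-\infty$ a.s. by (3). So the minimizer of $P_n\rho$ tends to 1, and that of $P_nh$ tends to $\Phi(\delta_1)\ne0$. $\square$

The second example shows that in the plane, some hypothesis on atypical samples is needed.

**Proposition 5.** *On the triangle $\Theta:=\{(a,b):0\le b\le a\le1\}$ there is an $h$ satisfying (i) with $\theta_0=(0,0)$, and (2) with $U=\Theta$, such that almost surely $P_nh$ is uniminimal for all large $n$ and its minimizer converges to $(1,1)$.*

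*Proof.* With the same $P$, let
$$\tau(y,t):=1-c_y\phi_y(t)+y^2\sum_{x:\ x<y\le x^{12}}c_x\phi_x(t).$$
Put $h(y,(a,b)):=a\tau(y,b/a)$, with value 0 at the origin. Each $\phi_x$ occurs for only finitely many $y$, so $P\tau$ is finite. It is a continuous function, at least $3/4$, plus a series of nonnegative continuous functions. So $Ph$ is lower semicontinuous and strictly increasing along rays from the origin, giving (i). As before, $Ph^-\le1/4$.

Write $P_n\tau=1+\sum_x\beta_x\phi_x$. For $x\le n^{1/4}$ we have $np_x\ge\sqrt n/2$. By Chernoff's bound, almost surely for large $n$, $P_n(\{x\})\le2p_x$ for all these $x$, and then $\beta_x\ge-1/2$. For $n^{1/4}<x<Y_n$, (3) gives $Y_n\le x^{12}$, so $\beta_x\ge-c_x+Y_n^2c_x/n\ge0$. For $x>Y_n$, $\beta_x=0$. Lastly, $\beta_{Y_n}\to-\infty$.

So eventually $P_n\tau$ is positive outside one interval, on which its graph is V-shaped with a negative minimum at $t_{Y_n}$. The only relative minimum of $P_nh$ is then at $(1,t_{Y_n})$. For $s\ge0$ the set $\{P_nh\le s\}$ is star-shaped about the origin. For $s<0$, each of its points can be moved radially within it to the edge $a=1$, which it meets in an interval. Thus $P_nh$ is uniminimal. $\square$

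## 3. A Helly property

In this section and the next, assume one of the following:

(A) $h$ is $k$-connected and $d\le2k+2$. Then put $m:=k+1$.

(B) $\Theta$ is compact and $Qh$ has a unique minimizer for every weighted sample $Q$. Then put $m:=d$.

In both cases we can regard $\Theta$ as a subset of $\mathbb R^{2m}$. Let $\mathcal C$ be the convex cone of all functions $aQh+b$, where $Q$ is a weighted sample, $a>0$, and $b\in\mathbb R$.

**Lemma 6.** *Let $Z$ be a finite simplicial complex of dimension at most $m$. For $z\in Z$ let $w_z\in\mathcal C$, with $w_z(\theta)$ jointly continuous and each $W_z:=\{w_z<0\}$ nonempty. Then there is a continuous $\vartheta:Z\to\Theta$ with $\vartheta(z)\in W_z$ for all $z$.*

*Proof.* Under (B), let $\vartheta(z)$ be the minimizer of $w_z$. It is continuous by compactness and uniqueness.

Under (A) we follow the method of Uspenskij [15]. For $j=0,\dots,m$ we will choose disjoint finite index sets $A_j$ and closed sets $Z_a$, $a\in A_j$, whose interiors cover $Z$. Let $N_j(z)$ be the complex whose simplices are sets of indices $a$ with $z\in Z_a$, at most one being taken from each of $A_0,\dots,A_j$. Let $N_j:=\bigcup_zN_j(z)$. We will also choose continuous maps $f_j:N_j\to\Theta$ with $f_j(N_j(z))\subset W_z$ for all $z$.

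Start with $N_{-1}$ empty, and suppose $f_{j-1}$ has been chosen. Each $N_{j-1}(z)$ has dimension at most $k$. So the restriction of $f_{j-1}$ to it extends to a map $f^z$ of the cone over it into $W_z$. (For $j=0$ the cone is a point.) For all $z'$ in some closed neighborhood of $z$, we have $N_{j-1}(z')\subset N_{j-1}(z)$, and the compact range of $f^z$ lies in $W_{z'}$. Take finitely many such neighborhoods whose interiors cover $Z$, and index them by $A_j$. If $a\in A_j$ came from $z$, each simplex of $N_j$ containing $a$ lies in the cone over $N_{j-1}(z)$ with apex $a$. Define $f_j:=f^z$ on such simplices and $f_j:=f_{j-1}$ on $N_{j-1}$. This completes the recursion.

Now take the barycentric subdivision of a fine triangulation of $Z$, and give the barycenter of each $j$-simplex the label $j$. Adjacent vertices have different labels. If the triangulation is fine enough, each vertex with label $j$ has its closed star inside some $Z_a$, $a\in A_j$. Sending the vertex to $a$ defines a simplicial map which takes each $z$ into $N_m(z)$. Compose it with $f_m$. $\square$

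From here through Section 4, fix a $g\in\mathcal C$ such that

$$(5)\qquad \inf g<0\quad\text{and}\quad K:=\{g\le0\}\ \text{ is compact.}$$

The next argument is of a kind used for minimax theorems, e.g. by König [10].

**Lemma 7.** *If $u\in\mathcal C$ and $u>0$ on $K$, then $u+\mu g\ge0$ on $\Theta$ for some $\mu\ge0$.*

*Proof.* Otherwise $zu+(1-z)g$ takes a negative value for each $z\in[0,1]$. Lemma 6 gives a path from $\{g<0\}$ to $\{u<0\}$ lying in their union. But these sets are open and disjoint. $\square$

Two published theorems will be used.

*The van Kampen-Flores theorem* [13, Section 5.1]: for any continuous map of the $m$-skeleton of a $(2m+2)$-simplex into $\mathbb R^{2m}$, some two disjoint faces have intersecting images. For $m=1$ the skeleton is the complete graph on five vertices.

*Dvoretzky's theorem*, in the form without symmetry due to Larman and Mani [11]: given $l$ and $\delta>0$, there is an $n_0$ with the following property. If $\Lambda\subset\mathbb R^n$, $n\ge n_0$, is compact and convex with 0 in its interior, then there are an $l$-dimensional subspace $L$ and an ellipsoid $B\subset L$ centered at 0 such that $B\subset\Lambda\cap L\subset(1+\delta)B$.

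The idea that connectedness of sublevel sets forces complete graphs into the underlying space comes from Banchoff's work on tight surfaces [3]. For a law $\pi$ on $K$ write $\pi u:=\int u\,d\pi$.

**Proposition 8.** *There is an $N_0$, depending only on $m$, such that the following holds for $N\ge N_0$ and $u_1,\dots,u_N\in\mathcal C$. If every $N-1$ of the inequalities $\pi u_i\le0$ are satisfied by some law $\pi$ on $K$, then all $N$ are satisfied by some law on $K$.*

*Proof.* Let $Z$ be the $m$-skeleton of a regular $(2m+2)$-simplex centered at 0 in $\mathbb R^{2m+2}$, and let $e(z):=z/|z|$. By compactness there is a $\gamma<1$ such that $|e(z)+e(z')|\le2\gamma$ whenever $z$ and $z'$ lie in disjoint faces. Take $n_0$ from Dvoretzky's theorem for $l=2m+2$ and $\delta:=(1-\gamma)/2$, and put $N_0:=n_0+1$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$, and write $\lambda\cdot u:=\sum\lambda_iu_i$. Suppose the conclusion fails. Then the compact convex set of vectors $(\pi u_i)_{i\le N}$ misses the closed negative orthant. By separation, $\lambda\cdot u\ge3\varepsilon$ on $K$ for some $\lambda\in\Delta$ and $\varepsilon>0$. Subtract $\varepsilon$ from each $u_i$. Then every $N-1$ of the inequalities can be satisfied strictly. Moreover there are affinely independent $\lambda^1,\dots,\lambda^N\in\Delta$, close to $\lambda$, with $\lambda^j\cdot u>\varepsilon$ on $K$.

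By Lemma 7 there are $\mu_j\ge0$ with $\lambda^j\cdot u+\mu_jg\ge\varepsilon$ on $\Theta$. Let $b:=-\min g>0$ and $\mu:=N^{-1}\sum\mu_j+\varepsilon/(2b)$. Consider the compact convex set
$$\Lambda:=\{\lambda\in\Delta:\ \lambda\cdot u+\mu g\ge0\text{ on }\Theta\}.$$
For $a\in\Delta$ near the barycenter we have $0\le\mu-\sum a_j\mu_j\le\varepsilon/b$, and therefore $\sum a_j\lambda^j\in\Lambda$. So $\Lambda$ has dimension $N-1$.

Also, $\Lambda$ misses the boundary of $\Delta$. For if $\lambda_j=0$, then $\lambda\cdot u+\mu g$ has a negative integral for any law $\pi$ on $K$ with $\pi u_i<0$ for all $i\ne j$.

Take an interior point of $\Lambda$ as origin in the affine hull of $\Delta$, and apply Dvoretzky's theorem. Identify $L$ with $\mathbb R^{2m+2}$ so that $B$ is the unit ball. The ray in direction $e(z)$ leaves $\Lambda$ at a distance $r(z)\in[1,1+\delta]$ which is continuous in $z$. For a small enough $\eta\in(0,\delta]$, the points
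$$\lambda(z):=(r(z)+\eta)e(z),\qquad z\in Z,$$
all belong to $\Delta\setminus\Lambda$. Regarding them again as probability vectors, we get functions $w_z:=\lambda(z)\cdot u+\mu g$ in $\mathcal C$, each taking a negative value.

Take $\vartheta$ from Lemma 6. By the van Kampen-Flores theorem, $\vartheta(z)=\vartheta(z')$ for some $z,z'$ in disjoint faces. At this point $w_z+w_{z'}<0$. But the midpoint of $\lambda(z)$ and $\lambda(z')$ has norm at most $\gamma+2\delta=1$ in $L$. So it is in $\Lambda$, which means that $w_z+w_{z'}\ge0$ everywhere, a contradiction. $\square$

## 4. Lower envelopes

A convex function on $[0,1]$ can be bounded below in terms of its values at $0$, $1/2$ and $1$. The cone $\mathcal C$ turns out to have a similar property.

**Theorem 9.** *Assume* (A) *or* (B), *and let $K$ be as in (5). There are a finite set $F\subset K$ and a constant $C<\infty$ such that for all $u\in\mathcal C$,*

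$$(6)\qquad \min_Ku\ \ge\ -C\max_F|u| .$$

The proof borrows two devices from optimization. One is the use of lexicographic minima in connection with Helly theorems, as in Amenta [1]. The other is to leave out one constraint at a time, as in Calafiore and Campi [6]. Iterated limits will take the place of their independent random constraints.

*Proof.* Suppose not, and let $E:=\{u\in\mathcal C:\min_Ku=-1\}$. Then for every finite $F\subset K$ and $\varepsilon>0$, some $u\in E$ has $|u|<\varepsilon$ on $F$. So there is an ultrafilter $\mathcal U$ on $E$ along which $u(\theta)\to0$ for every $\theta\in K$.

Let $N:=N_0$. For functions of $(u_1,\dots,u_N)\in E^N$ with values in a compact Hausdorff space, the iterated limit $\lim_{u_1}\cdots\lim_{u_N}$ along $\mathcal U$ is the limit along an ultrafilter $\mathcal V$ on $E^N$.

*Claim 1:* If a function $b:E^N\to K$ doesn't depend on $u_j$, then $u_j(b)\to0$ along $\mathcal V$.

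Indeed, the limits over $u_N,\dots,u_{j+1}$ take $b$ to a point $b'\in K$ depending only on $u_1,\dots,u_{j-1}$. Since $u_j$ is continuous, they take $u_j(b)$ to $u_j(b')$. The limit of this over $u_j$ is 0, proving Claim 1.

Put $c:=1/(2N)$. Given $(u_1,\dots,u_N)$, let $\mathcal M$ be the set of laws $\pi$ on $K$ with $\pi u_i\le-c$ for all $i$. Let $\mathcal M_j$ be defined likewise with the $j$th inequality omitted. These sets are convex and weakly compact.

For each $u\in E$ choose $a(u)\in K$ with $u(a(u))=-1$. By Claim 1, the integral of each $u_j$ for the law $N^{-1}\sum_i\delta_{a(u_i)}$ tends to $-1/N$. So the set of $N$-tuples for which $\mathcal M\ne\emptyset$ belongs to $\mathcal V$.

For $w_1,\dots,w_l\in\mathcal C$, let $\mathcal M_j[w_1,\dots,w_l]$ be the set obtained by minimizing $\pi w_1$ over $\mathcal M_j$, then minimizing $\pi w_2$ over the minimizers, and so on.

*Claim 2:* If $\mathcal M\neq\emptyset$, then for any $w_1,\dots,w_l\in\mathcal C$, $\mathcal M$ meets $\mathcal M_j[w_1,\dots,w_l]$ for some $j$.

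For $l=1$, let $s:=\max_j\min_{\pi\in\mathcal M_j}\pi w_1$. Proposition 8 applies to the $N+1$ functions $u_1+c,\dots,u_N+c,\ w_1-s$. It gives a $\pi\in\mathcal M$ with $\pi w_1\le s$, as needed.

To pass from $l$ to $l+1$, apply the claim to $w_1,\dots,w_{l-1},\ w_l+w_{l+1}/q$ for $q=1,2,\dots$, obtaining laws $\pi^q\in\mathcal M$. Along a subsequence, $j$ is constant and $\pi^q$ converges to some $\pi\in\mathcal M$. For $\pi'\in\mathcal M_j[w_1,\dots,w_{l+1}]$ we have
$$0\le\pi^qw_l-\pi'w_l\le(\pi'w_{l+1}-\pi^qw_{l+1})/q .$$
Hence $\pi w_l=\pi'w_l$ and $\pi w_{l+1}\le\pi'w_{l+1}$. So $\pi\in\mathcal M_j[w_1,\dots,w_{l+1}]$, and Claim 2 is proved.

Now fix a sequence $w_1,w_2,\dots$ dense in $\mathcal C$ for the supremum norm on $K$, and let $\mathcal M_j^*:=\bigcap_l\mathcal M_j[w_1,\dots,w_l]$. Any two laws in $\mathcal M_j^*$ give the same integral to each function in $\mathcal C$. If $\mathcal M\ne\emptyset$, then by Claim 2 and compactness $\mathcal M$ meets some $\mathcal M_j^*$. For this $j$,

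$$(7)\qquad \pi u_j\le-c\quad\text{for all }\pi\in\mathcal M_j^* .$$

Whenever $\mathcal M_j$ is nonempty, $\mathcal M_j^*$ is a nonempty compact face of it, and so contains an extreme point $\pi_j$ of $\mathcal M_j$. Such a law is supported by at most $N$ points. Otherwise we could rescale it on $N+1$ disjoint sets of positive mass, in two opposite ways, without changing its total mass or the $N-1$ integrals defining $\mathcal M_j$.

Since $\mathcal M_j$ doesn't depend on $u_j$, we can choose $\pi_j$, and points $b_{j1},\dots,b_{jN}\in K$ supporting it, without reference to $u_j$. If $\mathcal M_j$ is empty, let all the $b_{ji}$ be a fixed point of $K$. By Claim 1, the set of $N$-tuples with $|u_j(b_{ji})|<c$ for all $i$ and $j$ belongs to $\mathcal V$. So it contains an $N$-tuple with $\mathcal M\ne\emptyset$. This contradicts (7). $\square$

## 5. Consistency

Let $h_0(x,\theta):=h(x,\theta)-h(x,\theta_0)$, so that each $h_0(x,\cdot)$ is in $\mathcal C$. Given Theorem 9, the following is Wald's argument [16].

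**Lemma 10.** *Assume* (A) *or* (B). *Let $K$ be as in (5), with $\theta_0\in K$ and $h(\cdot,\theta)\in\mathcal L^1(P)$ for all $\theta\in K$. If $A\subset K$ is compact and $Ph_0>0$ on $A$, then there is an $\varepsilon>0$ such that almost surely $P_nh_0\ge\varepsilon$ on $A$ for all large $n$.*

*Proof.* By (6), $h_0(x,\theta)$ is bounded below for $\theta\in K$ by the integrable function $-C\max_{\theta'\in F}|h_0(x,\theta')|$. By monotone convergence, each point of $A$ has a relatively open neighborhood $B$ in $K$ with $\int\inf_{\theta\in B}h_0(x,\theta)\,dP(x)>0$. Cover $A$ by finitely many such sets, and apply the strong law of large numbers to the corresponding infima. $\square$

*Proof of Theorem 4.* Take a $g\in\mathcal C$ which is negative everywhere, so that $K=\Theta$. For an open neighborhood $V$ of $\theta_0$, Lemma 10 with $A=\Theta\setminus V$ gives (1). $\square$

*Proof of Theorem 2.* Let $B_r:=\{\theta\in\Theta:|\theta-\theta_0|\le r\}$ and $S_r:=\{\theta\in\Theta:|\theta-\theta_0|=r\}$. Fix $r>0$ such that $B_r$ is a compact subset of $U$.

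There is a weighted sample $Q$ with $Qh_0>0$ on $S_r$. If not, the convex set of all $Qh_0$ in $C(S_r)$ misses the open cone of strictly positive functions. The Hahn-Banach and Riesz theorems then give a law $\pi$ on $S_r$ with $\int h_0(x,\theta)\,d\pi(\theta)\le0$ for all $x$. By (2), $h_0^-$ is integrable for $P\times\pi$. So Fubini's theorem gives $\int Ph_0\,d\pi\le0$, although $Ph_0>0$ on $S_r$.

Take such a $Q$ and an $\eta>0$ with $Qh_0\ge2\eta$ on $S_r$. The connected set $\{Qh_0<2\eta\}$ contains $\theta_0$ and misses $S_r$, so it lies in $B_r$. Thus $g:=Qh_0-\eta$ satisfies (5), and $K$ is a neighborhood of $\theta_0$ included in $U$.

Given a neighborhood $V$ of $\theta_0$, take $r'>0$ with $B_{r'}\subset K\cap V$, and apply Lemma 10 to $A=S_{r'}$. Almost surely, for large $n$, the connected set $\{P_nh_0<\varepsilon\}$ contains $\theta_0$ and misses $S_{r'}$. So it lies in $V$, which is (1). $\square$

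For log likelihoods the uniform bound in (2) always holds, which gives the following.

**Corollary 11.** *Let $\Theta\subset\mathbb R^d$ be open. Let $f_\theta(x)>0$ be densities of distinct laws $P_\theta$, with $f_\theta(x)$ a $C^1$ function of $\theta$ for each $x$. Suppose that for every $n\ge1$ and all $x_1,\dots,x_n$, the likelihood $L(\theta):=\prod_if_\theta(x_i)$ has exactly one critical point, and the sets $\{L\ge c\}$, $c>0$, are compact. If the Kullback-Leibler divergence $\int\log(f_{\theta_0}/f_\theta)\,dP_{\theta_0}$ is finite for all $\theta$ near $\theta_0$, then the maximum likelihood estimator converges to $\theta_0$ almost surely under $P_{\theta_0}$.*

*Proof.* Let $P:=P_{\theta_0}$ and $h:=\log(f_{\theta_0}/f_\theta)$. Then $Ph(\theta)>0$ for $\theta\ne\theta_0$. Since $h^-\le f_\theta/f_{\theta_0}$, we have $Ph^-\le1$. Apply Proposition 1(c) and Theorem 2 with $k=d$. $\square$

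For $d=1$, consistency of a unique root of the likelihood equation is a textbook fact [12, Section 6.3]. The treatment of $d>1$ in [12, Section 6.5] assumes integrable bounds for third derivatives of the log density. Corollary 11 needs no such domination.

The examples of Section 2 are continuous but not smooth, and they are not log likelihoods. I don't know whether an example as in Theorem 3 can be given in which $h$ is the negative log density of a family containing $P$.
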